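# A Short Convergence Proof for the Nonmonotone Scaled Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled gradient projection method is considered for the minimization of a continuously differentiable function over a closed convex subset of $\mathbb{R}^N$. The steplengths and the eigenvalues of the scaling matrices vary freely between fixed positive bounds, and the line-search refers to the largest of the last $M$ objective values. Bonettini, Zanella and Zanni showed that, if the initial level set is bounded, every accumulation point of the iterates is stationary. We give a short, self-contained proof of this theorem. It rests on one inequality for the projection and one lemma on two consecutive iterates, which allows the memory of the line-search to be shortened one entry at a time. The same argument shows that, without the level set assumption, any accumulation points that exist are still stationary.

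AMS classification scheme numbers: 65K05, 65K10, 90C30

**Keywords** Gradient projection methods, nonmonotone line-search, global convergence, image deblurring.

## 1. Introduction

Variational approaches to image deblurring recover an image by minimizing a measure of its discrepancy from the blurred and noisy data [1]. The pixels must be nonnegative and their sum is sometimes prescribed, so one obtains a problem of the form

$$
\min\ f(\mathbf{x})\qquad \text{sub. to}\quad \mathbf{x}\in\Omega, \tag{1}
$$

with $\Omega\subset\mathbb{R}^N$ closed and convex and $f$ continuously differentiable on $\Omega$. For such problems Bonettini, Zanella and Zanni [2] introduced the Scaled Gradient Projection (SGP) method. It combines a variable metric with the nonmonotone line-search of Grippo, Lampariello and Lucidi [3], and it is closely related to the spectral projected gradient schemes of [4, 5]; see also [6] for inexact projections. The main theorem of [2] states that every accumulation point of SGP is stationary when the initial level set is bounded. Neither convexity of $f$ nor Lipschitz continuity of $\nabla f$ is assumed.

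For a monotone line-search, this conclusion follows from standard properties of the Armijo rule [7]. The nonmonotone rule is harder to analyse, because only the largest of the last $M$ objective values is known to be non-increasing. The usual remedy, due to [3] and still used in recent work [8, 9, 10], is to follow the index at which this maximum is attained and to run an induction along its predecessors. Olikier and Waldspurger [11], who treat an unscaled method with a search along the projection arc, work instead with the limits of the successors of a convergent subsequence.

In this work we argue on the length of the memory. If the maxima of $m\ge2$ consecutive objective values converge to the limit of the reference values, then so do the maxima of $m-1$ consecutive values. Hence the objective values themselves converge to that limit. The lemma that justifies this reduction also shows that the search directions tend to zero, and the theorem follows. No result from the literature is needed beyond elementary calculus, compactness and the existence of the projection.

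The paper is organized as follows. Section 2 states the method and contains the whole proof, and section 3 applies the result to Poisson deblurring. In section 4 the proof is compared with earlier ones and its ingredients are credited. Section 5 contains the conclusions.

## 2. The method and its convergence

### 2.1. Notation and a basic inequality

We write $\|\cdot\|$ for the 2-norm and $\|\mathbf{x}\|_D^2=\mathbf{x}^TD\mathbf{x}$ for a symmetric positive definite matrix $D$. The projection $P_{\Omega,D}(\mathbf{z})$ is the minimizer of $\|\mathbf{y}-\mathbf{z}\|_D$ over $\mathbf{y}\in\Omega$. Constants $L>1$ and $0<\alpha_{min}<\alpha_{max}$ are fixed, and $\mathcal{D}_L$ is the set of symmetric $N\times N$ matrices with eigenvalues in $[1/L,L]$. We set

$$
\mu=\frac{1}{2L\alpha_{max}},\qquad \nu=\frac{L}{2\alpha_{min}}.
$$

A point $\mathbf{x}\in\Omega$ is *stationary* for (1) if $\nabla f(\mathbf{x})^T(\mathbf{y}-\mathbf{x})\ge0$ for all $\mathbf{y}\in\Omega$. For this it suffices that

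$$
0\le \nabla f(\mathbf{x})^T(\mathbf{y}-\mathbf{x})+\nu\|\mathbf{y}-\mathbf{x}\|^2,\qquad\forall\,\mathbf{y}\in\Omega, \tag{2}
$$

as one sees by replacing $\mathbf{y}$ with $\mathbf{x}+t(\mathbf{y}-\mathbf{x})$, dividing by $t$ and letting $t\downarrow0$.

The next lemma contains all that we use about the projection and the scaling.

**Lemma 2.1** *Let $\mathbf{x}\in\Omega$, $\alpha\in[\alpha_{min},\alpha_{max}]$, $D\in\mathcal{D}_L$ and $\mathbf{d}=P_{\Omega,D^{-1}}(\mathbf{x}-\alpha D\nabla f(\mathbf{x}))-\mathbf{x}$. Then*

$$
\nabla f(\mathbf{x})^T\mathbf{d}+\mu\|\mathbf{d}\|^2\le\nabla f(\mathbf{x})^T(\mathbf{y}-\mathbf{x})+\nu\|\mathbf{y}-\mathbf{x}\|^2,\qquad\forall\,\mathbf{y}\in\Omega. \tag{3}
$$

*In particular,*

$$
\nabla f(\mathbf{x})^T\mathbf{d}\le-\mu\|\mathbf{d}\|^2,\qquad \|\mathbf{d}\|\le\|\nabla f(\mathbf{x})\|/\mu. \tag{4}
$$

*Proof.* Expanding the square $\|\mathbf{y}-\mathbf{x}+\alpha D\nabla f(\mathbf{x})\|_{D^{-1}}^2$ shows that $\mathbf{y}=\mathbf{x}+\mathbf{d}$ minimizes

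$$
\nabla f(\mathbf{x})^T(\mathbf{y}-\mathbf{x})+\frac{1}{2\alpha}\|\mathbf{y}-\mathbf{x}\|_{D^{-1}}^2
$$

over $\Omega$. The last term lies between $\mu\|\mathbf{y}-\mathbf{x}\|^2$ and $\nu\|\mathbf{y}-\mathbf{x}\|^2$, which gives (3). For (4), take $\mathbf{y}=\mathbf{x}$ and apply the Cauchy–Schwarz inequality. $\square$

### 2.2. The SGP iteration

We recall the method of [2].

---

**Algorithm SGP**

Fix $\mathbf{x}^{(0)}\in\Omega$, $\beta,\theta\in(0,1)$ and an integer $M\ge1$. For $k=0,1,2,\dots$:

STEP 1. Take any $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and any $D_k\in\mathcal{D}_L$.

STEP 2. Compute $\mathbf{d}^{(k)}=P_{\Omega,D_k^{-1}}(\mathbf{x}^{(k)}-\alpha_kD_k\nabla f(\mathbf{x}^{(k)}))-\mathbf{x}^{(k)}$, and stop if $\mathbf{d}^{(k)}=\mathbf{0}$.

STEP 3. With $F_k=\max_{0\le j\le\min(k,M-1)}f(\mathbf{x}^{(k-j)})$, let $\lambda_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ such that

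$$
f(\mathbf{x}^{(k)}+t\mathbf{d}^{(k)})\le F_k+\beta t\,\nabla f(\mathbf{x}^{(k)})^T\mathbf{d}^{(k)}. \tag{5}
$$

STEP 4. Set $\mathbf{x}^{(k+1)}=\mathbf{x}^{(k)}+\lambda_k\mathbf{d}^{(k)}$.

---

All trial points are feasible, since $\Omega$ is convex. If the method stops, then (3) reduces to (2), so the last iterate is stationary.

Suppose that $\mathbf{x},\mathbf{x}+\mathbf{d}\in\Omega$ and $\nabla f(\mathbf{x})^T\mathbf{d}<0$. Since $\beta<1$, the definition of the derivative provides a $t\in\{1,\theta,\theta^2,\dots\}$ with

$$
f(\mathbf{x}+t\mathbf{d})<f(\mathbf{x})+\beta t\,\nabla f(\mathbf{x})^T\mathbf{d}. \tag{6}
$$

Together with (4) and $f(\mathbf{x}^{(k)})\le F_k$, this shows that step 3 is well defined.

### 2.3. A short convergence analysis

From now on the sequence $\{\mathbf{x}^{(k)}\}$ is infinite. By (4) and (5) we have $f(\mathbf{x}^{(k+1)})\le F_k$, so $\{F_k\}$ is non-increasing. Let $F_*$ be its limit. Since $F_k\ge f(\mathbf{x}^{(k)})$, this limit is finite whenever the iterates have a bounded subsequence.

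The following lemma says that the level $F_*$ can be reached asymptotically only from that same level, and only along vanishing directions.

**Lemma 2.2** *Let $K\subset\mathbb{N}$ be an infinite set such that $\{\mathbf{x}^{(k)}\}_{k\in K}$ is bounded and $\lim_{k\in K}f(\mathbf{x}^{(k+1)})=F_*$. Then*

$$
\lim_{k\in K}\mathbf{d}^{(k)}=\mathbf{0}\qquad\text{and}\qquad\lim_{k\in K}f(\mathbf{x}^{(k)})=F_*.
$$

*Proof.* By (4) and the continuity of $\nabla f$, the pairs $(\mathbf{x}^{(k)},\mathbf{d}^{(k)})$, $k\in K$, are bounded. It is therefore enough to show that each of their accumulation points $(\mathbf{x},\mathbf{d})$ satisfies $\mathbf{d}=\mathbf{0}$ and $f(\mathbf{x})=F_*$. Shrink $K$ so that the pairs converge to $(\mathbf{x},\mathbf{d})$. Then $\mathbf{x},\mathbf{x}+\mathbf{d}\in\Omega$, because $\Omega$ is closed.

Suppose that $\mathbf{d}\ne\mathbf{0}$. Passing to the limit in (4) gives $\nabla f(\mathbf{x})^T\mathbf{d}<0$, so we can fix $t$ as in (6). By continuity, this strict inequality also holds at $(\mathbf{x}^{(k)},\mathbf{d}^{(k)})$ for all large $k\in K$. For these $k$ the value $t$ passes the test (5), hence $\lambda_k\ge t$ and

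$$
f(\mathbf{x}^{(k+1)})\le F_k+\beta t\,\nabla f(\mathbf{x}^{(k)})^T\mathbf{d}^{(k)}.
$$

In the limit, $F_*\le F_*+\beta t\,\nabla f(\mathbf{x})^T\mathbf{d}<F_*$, which is impossible.

Thus $\mathbf{d}=\mathbf{0}$. Consequently $\mathbf{x}^{(k+1)}\to\mathbf{x}$ along $K$, and $f(\mathbf{x})=F_*$. $\square$

We can now prove [2, Theorem 2.1], together with two further conclusions that the argument supplies.

**Theorem 2.1** *Let $\Omega$ be closed and convex, let $f$ be continuously differentiable on $\Omega$, and let $\{\mathbf{x}^{(k)}\}$ be an infinite sequence generated by SGP. If $\Omega_0=\{\mathbf{x}\in\Omega: f(\mathbf{x})\le f(\mathbf{x}^{(0)})\}$ is bounded, then $f(\mathbf{x}^{(k)})\to F_*$, $\mathbf{d}^{(k)}\to\mathbf{0}$, and every accumulation point of $\{\mathbf{x}^{(k)}\}$ is stationary for (1).*

*Proof.* The iterates are bounded, since $f(\mathbf{x}^{(k)})\le F_k\le F_0=f(\mathbf{x}^{(0)})$. Define

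$$
G_m(k)=\max\{f(\mathbf{x}^{(k+1)}),\dots,f(\mathbf{x}^{(k+m)})\}.
$$

We claim that $\lim_k G_m(k)=F_*$ for $m=M,M-1,\dots,1$. For $m=M$ this holds because $G_M(k)=F_{k+M}$.

Assume the claim for some $m\ge2$. To obtain it for $m-1$, we need only consider the set $K$ of those $k$ with $G_{m-1}(k)<G_m(k)$, and only when $K$ is infinite. Along $K$ we have $f(\mathbf{x}^{(k+m)})=G_m(k)\to F_*$. Lemma 2.2, applied to the indices $k+m-1$ with $k\in K$, gives $f(\mathbf{x}^{(k+m-1)})\to F_*$ along $K$. Since

$$
f(\mathbf{x}^{(k+m-1)})\le G_{m-1}(k)\le G_m(k),
$$

the claim holds for $m-1$.

For $m=1$ the claim reads $f(\mathbf{x}^{(k+1)})\to F_*$, so Lemma 2.2 yields $\mathbf{d}^{(k)}\to\mathbf{0}$. Finally, if a subsequence of the iterates converges to $\mathbf{x}_*$, passing to the limit in (3) gives (2) at $\mathbf{x}_*$. Hence $\mathbf{x}_*$ is stationary. $\square$

This completes the proof of the theorem of [2]. The level set assumption was used only to bound the iterates, and for stationarity it can be dropped.

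**Theorem 2.2** *Let $\Omega$, $f$ and $\{\mathbf{x}^{(k)}\}$ be as in Theorem 2.1, with no assumption on $\Omega_0$. If $\mathbf{x}_*$ is an accumulation point of $\{\mathbf{x}^{(k)}\}$, then $\mathbf{x}_*$ is stationary and $f(\mathbf{x}_*)=F_*$.*

*Proof.* Let $\mathbf{x}^{(k)}\to\mathbf{x}_*$ along $K_0$. By (4), $\|\mathbf{x}^{(k+1)}-\mathbf{x}^{(k)}\|\le\|\nabla f(\mathbf{x}^{(k)})\|/\mu$, so the successors of a bounded family of iterates are bounded. Thus $\{\mathbf{x}^{(k+j)}\}_{k\in K_0}$ is bounded for each fixed $j\ge0$.

Now repeat the argument on $G_m(k)$ with $k$ restricted to $K_0$. Lemma 2.2 is applied only to subsets of $K_0+j$ with $0\le j<M$, where its boundedness hypothesis holds. We obtain $\mathbf{d}^{(k)}\to\mathbf{0}$ and $f(\mathbf{x}^{(k)})\to F_*$ along $K_0$, and (3) again gives (2) at $\mathbf{x}_*$. $\square$

## 3. Consequences for image deblurring

In the Poisson model of [2], the data are a vector $\mathbf{b}\ge\mathbf{0}$, a background level $\gamma>0$ and a matrix $A$ with nonnegative entries and unit column sums. The objective is the Kullback–Leibler divergence

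$$
J(\mathbf{x})=\sum_{i=1}^N\phi_i\big((A\mathbf{x})_i+\gamma\big),\qquad \phi_i(u)=u-b_i-b_i\log\frac{u}{b_i},
$$

with $\phi_i(u)=u$ when $b_i=0$. The feasible set is either $\{\mathbf{x}\ge\mathbf{0}\}$ or $\{\mathbf{x}\ge\mathbf{0},\ \sum_ix_i=c\}$ with $c>0$.

**Corollary 3.1** *Under these assumptions, either SGP stops at a minimizer of $J$ over $\Omega$, or its iterates are bounded, all their accumulation points are minimizers, and $J(\mathbf{x}^{(k)})\to\min_\Omega J$.*

*Proof.* Each $\phi_i$ is smooth, convex and nonnegative on $(0,\infty)$, and tends to infinity with $u$. Hence $J$ is smooth and convex on $\Omega$, and its stationary points are minimizers. On a level set every $(A\mathbf{x})_i$ is bounded, and therefore so is $\sum_jx_j=\sum_i(A\mathbf{x})_i$. Since $\mathbf{x}\ge\mathbf{0}$, the level set is bounded and Theorem 2.1 applies. The limit $F_*$ equals the value of $J$ at any accumulation point, which is the minimum. $\square$

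## 4. Comparisons with other proofs

The analysis in [2] has six lemmas and a proof in two cases, according to whether the $\lambda_k$ stay away from zero along a subsequence. It uses the Lipschitz continuity of the projection, its continuity with respect to the matrix, convergent subsequences of $\alpha_k$ and $D_k$, the mean value theorem, and an index $\ell(k)$ at which $F_k$ is attained. None of these appears in section 2. The second case in [2] also applies a lower bound on $\lambda_k$, known only on the chosen subsequence, at the indices $\ell(k)-1$, which need not belong to it. That step needs a further argument, and it has no counterpart here.

The proofs descending from [3] show by induction on $j$ that the steps at the indices $\ell(k)-j$ vanish and that the corresponding objective values tend to $F_*$. They then transfer this information to arbitrary indices. Recent versions are [9, Lemma 3.7] and [10, Proposition 4.1], which address more general nonsmooth settings. For SGP this route yields $\lambda_k\mathbf{d}^{(k)}\to\mathbf{0}$, and a second argument must still deal with $\lambda_k\to0$. Lemma 2.2 is a form of the inductive step of [3], strengthened to give $\mathbf{d}^{(k)}\to\mathbf{0}$ directly, so that second argument is not needed. The transfer step also disappears, because each stage of the induction on $m$ already concerns the whole sequence.

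The closest argument known to us is in [11, section 5]. It concerns a different algorithm, on possibly nonconvex sets, and has three parts: a local bound on the number of backtracking reductions, a proof that the steps vanish along convergent subsequences, and a combination of the two. In the second part one passes to a subsequence along which the successors of the iterates also converge, and reasons on the resulting finite chain of limit points. The reduction from $G_m$ to $G_{m-1}$ may be viewed as a scalar relative of that reasoning, in which no chain of limit points is constructed. The observation that level sets need not be bounded, since finitely many successors of a bounded subsequence remain bounded, is due to [11] in that setting and is also used in [10]. Theorem 2.2 carries it over to SGP; the case $M=1$ is contained in [7, Theorem 2.1].

Two further ingredients are classical. The description of $\mathbf{d}^{(k)}$ as the minimizer of a quadratic model appears in [2, 5]. Fixing one trial step at the limit point and retaining it by continuity is a standard device for Armijo rules, as in Polak's book [12]. Our contribution is the induction on the length of the memory, which we have not found elsewhere, and the arrangement that lets a single lemma handle both the nonmonotonicity and the backtracking.

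## 5. Conclusions

We have proved the convergence theorem for SGP under its original assumptions, using one inequality for the projection, one lemma on consecutive iterates and a finite induction on the length of the memory. With a bounded initial level set, the proof also gives convergence of the objective values and of the search directions. Without that assumption, it still shows that all accumulation points are stationary and share one objective value. Convergence of the whole sequence of iterates and convergence rates are separate questions, studied under additional hypotheses in [7, 9, 10].
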